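\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the Optimal Energy of Circuits that Decode Random LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that the least Thompson-model energy of any circuit decoding a random LDPC code of block length $n$ is almost surely $\Theta(n^{3/2}\sqrt{\log n})$, under the following assumptions. The ensemble has a fixed check degree $r$ and a fixed distribution of variable degrees in $\{2,\dots,r-1\}$. The channel is a noisy, finite-output, binary symmetric-output channel below the belief-propagation threshold. The target bit error rate is a small constant. The received symbols enter the circuit in parallel and in their natural order. This last assumption can be dropped when the rate is within an explicit distance of capacity. The lower bound holds for every decoding algorithm and every encoder. It combines a bound $A=\Omega(n\log n)$ on area, which arises because one function can decode only a few codes, with a bound $A\tau^2=\Omega(n^2)$, where $\tau$ is the number of clock cycles. Circuits are constructed that meet these two bounds along the whole area--time tradeoff. If all variable degrees are at least three, the same order of energy suffices for vanishing block error probability.
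\end{abstract}

\section{Introduction}

The low-density parity-check (LDPC) codes of Gallager \cite{Gallager} are usually analyzed by drawing their Tanner graphs at random. Blake and Kschischang \cite{BK} showed that this randomness has a price in hardware. They worked in Thompson's model \cite{Thompson}, where energy is the area $A$ times the number of clock cycles $\tau$. There, a decoder that passes messages along the edges of a random Tanner graph almost surely needs energy $\Omega(n^{3/2})$, even if it shares wires among edges.

That bound concerns one kind of algorithm running on one graph. This paper asks the corresponding question about the code: \emph{what is the least energy of any circuit that decodes a random LDPC code?} Such a circuit may use other parity checks, or ignore some of its inputs. It may even be a decoder for a larger and more orderly code that happens to contain the given one. The bisection width of the Tanner graph does not rule out any of these.

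We consider fixed ensembles with check degree $r$ and variable degrees between $2$ and $r-1$, on noisy symmetric channels with finite output alphabet. Our first main result is that decoding to a small constant bit error rate almost surely takes energy $\Omega(n^{3/2}\sqrt{\log n})$. This holds on every such channel if the inputs arrive in parallel and in their natural order. If the designer may choose where, or also when, each input arrives, it holds under an explicit condition on the gap to capacity. Our second main result is that energy $O(n^{3/2}\sqrt{\log n})$ suffices for the entire decoding, provided that the channel is below the belief-propagation threshold.

The factor $\sqrt{\log n}$ is the cost of storing the code. A random Tanner graph takes $\Theta(n\log n)$ bits to describe, whereas a layout of area $A$ takes $O(A)$ bits. The difficulty is that a decoder need not determine its code, so it is not evident that it must store the graph. We show that it must store a constant fraction of that information.

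Section \ref{sec:back} reviews earlier work, and Section \ref{sec:defs} sets up the model and the lemmas. Section \ref{sec:main} bounds the number of codes that one function can decode, and deduces the area bound. Section \ref{sec:lower} proves the bounds on $A\tau^2$ and on energy. Section \ref{sec:upper} gives matching circuits and lists the cases that remain open.

\section{Background}\label{sec:back}

\subsection{Related Work on Decoder Scaling Rules}

The almost sure bounds of \cite{BK} are $\Omega(n^2)$ for decoders that wire up their Tanner graph and $\Omega(n^{3/2})$ for serialized message-passing decoders. The journal version \cite{BKj} gives $\Omega(n^2/d_{\max}^2)$ and $\Omega(n^{3/2}/d_{\max})$, where $d_{\max}$ is the largest node degree. Ganesan \emph{et al.} \cite{Ganesan} relate wiring area to the number of independent iterations. All of these results assume message passing on the given graph.

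Bounds for arbitrary codes and decoders appear in \cite{GGS,BKvlsi,BKtrade}. For fully parallel decoders with block error probability $P_e$, the bound in \cite{BKtrade} is $\Omega(n\sqrt{\log(1/P_e)})$. It reaches $n^{3/2}$ only for exponentially small $P_e$, whereas our lower bounds apply at a constant bit error rate.

The closest upper bound is due to Blake \cite{Blake}. His mesh network performs one message-passing step on any bounded-degree graph, with messages of $O(\log n)$ bits, using energy $O(n^{3/2}\log^3 n\,\log\log n)$. Our circuits save energy by sending messages of constant size without addresses, and by shortening the later iterations.

\subsection{Related Work on Counting and Routing}

Bounding circuit size by counting goes back to Shannon \cite{Shannon}, and Savage \cite{Savage} applied it to classes of decoding rules. Cluzeau and Tillich \cite{CT} showed that logarithmically many noisy codewords identify an LDPC code. We use the noiseless form of their observation in the opposite direction, to limit the number of codes that share a decoder.

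Our router rests on the classical factorization of permutations of a product set \cite{Benes,AB}. Following message passing with a flipping stage in the style of Sipser and Spielman \cite{SS} is an idea of Luby \emph{et al.} \cite{LMSS}. We flip small sets of bits, scheduled by a colouring, as is done for quantum codes in \cite{LTZ,FGL}.

\section{Definitions and Main Lemmas}\label{sec:defs}

Logarithms are binary. We write $h$ for the binary entropy function and $h^{-1}$ for its inverse with values in $[0,\frac12]$. Constants may depend on the degrees, the channel, the node library and the target error rate, but not on $n$ or on the graph.

\subsection{Graph Theory Definitions}

Fix integers $2\le l<r$. There are $m$ check nodes, each of degree $r$. There are $n$ variable nodes, with degrees in $\{2,\dots,l\}$ in fixed rational proportions, and $n$ runs through the lengths for which this is possible. Every regular ensemble of positive rate with variable degree at least two is of this form. The design rate is $R=1-m/n>0$, and the code has dimension $k\ge Rn$.

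A \emph{configuration} is a matching of the $rm$ variable sockets with the $rm$ check sockets. Let $\mathcal B_n$ be the set of configurations without repeated edges. A property holds for \emph{almost all} $G$ if the fraction of $\mathcal B_n$ having it tends to $1$. Since $|\mathcal B_n|=\Omega((rm)!)$ \cite{Janson}, it is enough to verify such a statement with repeated edges allowed.

We identify a binary vector with its support. For a set $U$ of checks, let $\partial U$ be the set of variables joined to $U$ by an odd number of edges. The dual codewords are exactly the sets $\partial U$.

\begin{lem}\label{lem:sparse}
For every $\epsilon\in(0,1)$ there are $\beta>0$ and $b$ such that, for almost all $G$, every subgraph with $s\le\beta n$ vertices
\begin{enumerate}
\item[(a)] has at most $(1+\epsilon)s$ edges, and
\item[(b)] falls into components of at most $b$ vertices after the deletion of at most $3\epsilon s$ edges.
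\end{enumerate}
\end{lem}

\begin{lem}\label{lem:dual}
There are $K,\alpha_0>0$ such that, for almost all $G$,
\begin{enumerate}
\item[(a)] at most $Kn$ dual codewords have weight $r$ or less, and
\item[(b)] for every set $S$ of at most $\alpha_0n$ variables there is a set $U_S$ of at most $4|S|$ checks such that every dual codeword contained in $S$ equals $\partial U$ for some $U\subseteq U_S$.
\end{enumerate}
\end{lem}

Both lemmas come from standard first-moment estimates, and are proved in Appendix \ref{app:graph}.

\subsection{Channels and Decoders}

The channel $W$ is memoryless, binary-input and output-symmetric. It has a finite output alphabet $\mathcal Y$ and capacity $C$, and we assume throughout that $R<C<1$.

\begin{defn}
Let the code of $G$ have dimension $k$. A function $f:\mathcal Y^n\to\{0,1\}^k$ is a \emph{$\delta$-decoder} for $G$ if there is a bijection from $\{0,1\}^k$ to the code with the following property. When a uniform message $M$ is encoded by this bijection and received as $Y$, the expected number of positions in which $f(Y)$ differs from $M$ is at most $\delta k$.
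\end{defn}

The encoder need not be linear or systematic, and its cost is not counted.

The channel is \emph{below threshold} if the error probability given by density evolution for belief propagation tends to zero with the number of iterations. In that case the symmetry and concentration theorems of \cite{RU} give the following fact.
\begin{itemize}
\item[(BP)] For every $\eta>0$ there is an $L$ such that, for almost all $G$ and every transmitted codeword, the expected number of wrong or tied decisions after $L$ iterations is at most $\eta n$.
\end{itemize}

The channel $W$ is equivalent to a binary symmetric channel whose crossover probability $\xi\in[0,\frac12]$ is random and known to the receiver. Write $\xi*x=\xi(1-x)+x(1-\xi)$. An input bit of entropy $u$ then has mutual information
\[
g(u)=\mathbb E\left[h(\xi*h^{-1}(u))-h(\xi)\right]
\]
with the output. The function $g$ increases continuously and strictly from $g(0)=0$ to $g(1)=C$. It is convex, because $u\mapsto h(\xi*h^{-1}(u))$ is convex for each $\xi$ \cite{WZ}. The next lemma is a known consequence \cite{WZ,CS}.

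\begin{lem}\label{lem:mgl}
Let $X\in\{0,1\}^n$ and $M$ be jointly distributed, and let $Y$ be the result of sending $X$ through $W$. Then $I(X;Y|M)\ge n\,g(H(X|M)/n)$.
\end{lem}
\begin{IEEEproof}
Since $H(Y_i|Y^{i-1},M)\ge H(Y_i|X^{i-1},M)$, we have $I(X;Y|M)\ge\sum_i I(X_i;Y_i|X^{i-1},M)$. By convexity the $i$th term is at least $g(H(X_i|X^{i-1},M))$. Applying convexity to the sum finishes the proof.
\end{IEEEproof}

For $0\le\delta\le\frac12$ define
\[
u_\delta=g^{-1}\bigl(C-R+Rh(\delta)\bigr),\qquad
\Delta_\delta=(r-1)(1-R-u_\delta),\qquad \Delta=\Delta_0 .
\]
We always have $\Delta>0$. To see this, put $x=h^{-1}(1-R)<\frac12$. As $C<1$, we have $\xi>0$ with positive probability, so
\[
g(1-R)=\mathbb E\,h(\xi*x)-(1-C)>h(x)-(1-C)=C-R .
\]

\subsection{Circuit Model}

We use Thompson's model in the form given in \cite{BK}.
\begin{itemize}
\item Each square of a planar grid is empty or holds a node, a piece of wire, or a crossing. The area $A$ is the number of occupied squares, and the energy is $A\tau$.
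\item A wire joins two nodes and carries one bit each way per clock cycle, whatever its length. At most four wires meet a node.
\item Nodes are deterministic and come from a fixed finite library. The library contains all Boolean functions on four wires, output nodes, and an input node that accepts a symbol of $\mathcal Y$ and passes on its binary representation. Nodes and wires start in a fixed state.
\item Each received symbol is injected once, and each output bit is read once, at a node and cycle fixed in advance. A node handles at most one input and one output per cycle.
\end{itemize}
The schedule of inputs and outputs can itself carry information about the code, so we distinguish three nested classes of circuits.

\begin{defn}
Every circuit has \emph{type 2}. A circuit has \emph{type 1}, or is \emph{fully parallel}, if it has $n$ input nodes, loaded in the first cycle, and $k$ output nodes, read in the last. It has \emph{type 0} if, in addition, its layout is connected and the $i$th received symbol enters the $i$th input node in row-by-row order.
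\end{defn}

When counting circuits of type $\theta$ we impose the restriction
\begin{equation}\label{eq:time}
\tau\le 2^n\ \text{ if }\theta\le1,\qquad A\tau\le n^{3/2}\log n\ \text{ if }\theta=2 .
\end{equation}

\begin{lem}\label{lem:count}
Consider circuits of type $\theta$ that have $n$ inputs, at most $n$ outputs and area at most $A_0$, and that satisfy (\ref{eq:time}). Up to the order of the outputs, they compute at most $2^{O(A_0)+(\theta+o(1))n\log n}$ functions.
\end{lem}
\begin{IEEEproof}
A depth-first traversal describes each connected piece of a layout with $O(1)$ bits per square, and $\tau$ takes $O(n)$ bits. For type 0 this determines the function. For type 1 there are also $n!$ ways to assign the inputs. For type 2 there are at most $n^{3/2}\log n$ pairs consisting of a node and a cycle. Hence there are at most $(n^{3/2}\log n)^n$ input schedules and at most $(e\,n^{1/2}\log n)^n$ unordered output schedules.
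\end{IEEEproof}

\section{Main Theorem}\label{sec:main}

Our main theorem is a statement about functions, with no reference to circuits. Let $\mathcal T_n\subseteq\mathcal B_n$ be the set of configurations satisfying Lemma \ref{lem:dual}(a). It contains almost all $G$.

\begin{thm}\label{thm:main}
Let $0\le\delta\le\frac12$, let $f$ be any function, and let $\mathcal G$ be the set of $G\in\mathcal T_n$ for which $f$ is a $\delta$-decoder. Then
\[
\frac{|\mathcal G|}{|\mathcal B_n|}\le 2^{-\Delta_\delta\, n\log n+O(n)},
\]
where the implied constant depends only on the degree distribution.
\end{thm}

\begin{rem}
The proof compares two estimates of what a codeword reveals about its graph. If the codes share a decoder, then the identity of the code travels over the channel alongside the message, and only the spare capacity $C-R$ is available for it. One codeword therefore reveals little. Yet $(r-1)\log n$ codewords reveal almost everything. Both can be true only if there are few codes.
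\end{rem}

\begin{IEEEproof}
Assume $\mathcal G$ is nonempty. All its codes have the same dimension $k$, the output length of $f$. Fix a suitable encoder for each. Draw $G$ uniformly from $\mathcal G$ and, independently, draw a uniform message $M$. Let $X$ be the encoding of $M$ in the code of $G$, and let $Y$ be the received word.

\emph{One codeword.} The estimate $f(Y)$ is formed without knowledge of $G$. Applying Fano's inequality to each bit and using the concavity of $h$ gives $I(M;Y)\ge k(1-h(\delta))\ge Rn(1-h(\delta))$. By Lemma \ref{lem:mgl},
\[
nC\ge I(X;Y)=I(M;Y)+I(X;Y|M)\ge Rn(1-h(\delta))+n\,g\bigl(H(X|M)/n\bigr).
\]
Thus $H(X|M)\le nu_\delta$. Since $H(X|G)=k=H(M)$,
\begin{equation}\label{eq:one}
I(X;G)=H(X)-H(M)\le H(X|M)\le nu_\delta .
\end{equation}

\emph{Many codewords.} Put $t=\lceil(r-1)\log n\rceil$. Given $G$, let $\mathbf X$ consist of $t$ independent uniform codewords. Subadditivity of entropy and (\ref{eq:one}) give $I(\mathbf X;G)\le t(H(X)-k)\le tnu_\delta$.

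Let $\mathcal L$ be the list of vectors of weight $r$ that are orthogonal to all $t$ codewords. A vector outside the dual code has this property with probability $2^{-t}$, so
\[
\mathbb E|\mathcal L|\le Kn+n^r2^{-t}\le(K+1)n .
\]
The list is a function of $\mathbf X$, and it contains the neighbourhood of every check. These $m$ neighbourhoods determine the configuration up to at most $(r!)^{m+n}$ arrangements of sockets. Jensen's inequality therefore gives
\[
H(G|\mathbf X)\le m\,\mathbb E\log|\mathcal L|+O(n)\le m\log n+O(n).
\]
Adding the two estimates,
\[
\log|\mathcal G|=I(\mathbf X;G)+H(G|\mathbf X)\le\bigl((r-1)u_\delta n+m\bigr)\log n+O(n).
\]
The theorem follows because $\log|\mathcal B_n|=rm\log n+O(n)$ and $m=(1-R)n$.
\end{IEEEproof}

\begin{cor}\label{cor:area}
Let $\theta\in\{0,1,2\}$ and suppose $\Delta>\theta$, which is automatic for $\theta=0$. There are $\delta,c>0$ such that, for almost all $G$, every $\delta$-decoder circuit of type $\theta$ satisfying (\ref{eq:time}) has $A\ge c\,n\log n$.
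\end{cor}
\begin{IEEEproof}
By continuity there is a $\delta>0$ with $\Delta_\delta>\theta$. Reordering the outputs of a $\delta$-decoder gives a $\delta$-decoder, since the encoder can absorb the change. By Lemma \ref{lem:count} and Theorem \ref{thm:main}, the members of $\mathcal T_n$ that have such a circuit of area below $c\,n\log n$ form a fraction at most $2^{(O(c)+\theta-\Delta_\delta+o(1))n\log n}$ of $\mathcal B_n$. This tends to zero if $c$ is small.
\end{IEEEproof}

\subsection{Application to Specific Ensembles}

On the erasure channel with erasure probability $p$ we have $g(u)=(1-p)u$, and so
\[
\Delta=(r-1)R\,\frac{p}{1-p}.
\]
For the $(3,6)$-regular ensemble, whose threshold is about $0.429$, the condition $\Delta>1$ reads $p>2/7$. For the $(4,8)$-regular ensemble, whose threshold is about $0.383$, we have $\Delta>1$ for $p>2/9$ and $\Delta>2$ for $p>4/11$. On the binary symmetric channel, the $(3,6)$ ensemble has $\Delta>1$ when the crossover probability is at least $0.064$, and its threshold is about $0.084$.

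\section{Almost Sure Bounds on Arbitrary Decoder Circuits}\label{sec:lower}

We next bound communication, without assuming that any message follows an edge of the Tanner graph. The key fact is that a small part of the received word leaves uncertainty about every function of the codeword that has enough entropy.

\begin{lem}\label{lem:uncertain}
There are $\alpha,\gamma>0$ such that the following holds for almost all $G$. If $X$ is a uniform codeword, $F$ is any function of $X$, and $S$ is a set of at most $\alpha n$ variables, then
\[
H(F|Y_S)\ge\gamma\bigl(H(F)-\tfrac12R|S|\bigr).
\]
\end{lem}
\begin{IEEEproof}
Apply Lemma \ref{lem:sparse} with $\epsilon=R/(6(4r+5))$, and take $\alpha=\min\{\alpha_0,\beta/(4r+5)\}$. Let $\Gamma$ be the subgraph induced by $S$, the checks $U_S$ of Lemma \ref{lem:dual}(b), and all neighbours of those checks. It has at most $(4r+5)|S|$ vertices. Hence deleting at most $R|S|/2$ edges splits it into components of at most $b$ vertices.

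Let $X'$ be uniform among the assignments to the variables of $\Gamma$ that satisfy the checks in $U_S$. Both $X_S$ and $X'_S$ are uniform on subspaces. By Lemma \ref{lem:dual}(b) these subspaces have the same dual, so they are equal. We may therefore generate $X'$ from $X_S$, using fresh randomness, so that $X'_S=X_S$.

Let $Z$ list the values of $X'$ at the variable ends of the deleted edges. Then $H(Z)\le R|S|/2$. Once $Z$ is fixed, each check constrains the remaining variables of only one component. The restrictions $V_1,V_2,\dots$ of $X'$ to the components are thus independent given $Z$.

We now make a standard comparison with an erasure channel (see \cite{PW}). Put $\zeta=\sum_y\min\{W(y|0),W(y|1)\}$, which is positive because $C<1$. The channel $W$ can be simulated by erasing its input with probability $\zeta$ and then randomizing. All the observed symbols of one component are erased together with probability at least $\gamma=\zeta^b$. Hence $Y_S$ can be simulated from $J$ and $V_J=(V_i)_{i\in J}$, where $J$ contains each index independently with probability $1-\gamma$.

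For a fixed $J$, the chain rule and the conditional independence of the $V_i$ give
\[
I(F;V_J|Z)\le\sum_{i\in J}I(F;V_i|Z,V_1,\dots,V_{i-1}).
\]
Averaging over $J$ gives $I(F;Y_S|Z)\le(1-\gamma)I(F;X'|Z)\le(1-\gamma)H(F|Z)$. Therefore
\[
H(F|Y_S)\ge H(F|Y_S,Z)\ge\gamma H(F|Z)\ge\gamma\bigl(H(F)-H(Z)\bigr),
\]
as required.
\end{IEEEproof}

\begin{thm}\label{thm:comm}
There are $\delta,c>0$ such that, for almost all $G$, every $\delta$-decoder circuit, of any type, satisfies $A\tau^2\ge c\,n^2$.
\end{thm}
\begin{IEEEproof}
Take $\alpha,\gamma$ from Lemma \ref{lem:uncertain} and put $\delta=h^{-1}(\gamma/4)$. We may assume $\tau\le\alpha n$, since otherwise the claim is immediate.

We use the following theorem of Lipton and Tarjan \cite{LT}. In a planar graph with $A$ vertices and nonnegative vertex weights summing to $1$, one can delete $O(\sqrt{A/\alpha})$ vertices so that every remaining component has weight at most $\alpha$. Apply it to the adjacency graph of the occupied squares, weighting each square by the fraction of the inputs injected there.

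Call each component, and each deleted square, a \emph{part}. Every part receives at most $\alpha n$ inputs. A wire between nodes in different parts must meet a deleted square, so the number of such wires is $w=O(\sqrt A)$.

Suppose that part $j$ receives the symbols $Y_{S_j}$, has $w_j$ wires to other parts, and outputs the estimates $\hat M_j$ of the message bits $M_j$. Then $\hat M_j$ is determined by $Y_{S_j}$ and by $\tau w_j$ incoming bits, so
\[
H(M_j|Y_{S_j})\le H(M_j|\hat M_j)+\tau w_j .
\]
The encoder is a bijection, so $M_j$ is a function of $X$ and Lemma \ref{lem:uncertain} applies. Summing over $j$ and using Fano's inequality,
\[
\tfrac12\gamma k\le\gamma\bigl(k-\tfrac12Rn\bigr)\le kh(\delta)+2\tau w .
\]
Hence $\tau w\ge\gamma k/8$, and the theorem follows.
\end{IEEEproof}

\begin{cor}\label{cor:energy}
Let $\theta\in\{0,1,2\}$ and suppose $\Delta>\theta$. There are $\delta,c>0$ such that, for almost all $G$, every $\delta$-decoder circuit of type $\theta$ has energy $A\tau\ge c\,n^{3/2}\sqrt{\log n}$.
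\end{cor}
\begin{IEEEproof}
A circuit that violates (\ref{eq:time}) already has more energy than this. For any other circuit, Corollary \ref{cor:area} and Theorem \ref{thm:comm} give $(A\tau)^2=A\cdot A\tau^2=\Omega(n^3\log n)$.
\end{IEEEproof}

\section{Decoder Circuits that Reach the Bounds}\label{sec:upper}

A \emph{cell} is a finite-state machine with a bounded number of states and connections, and with a chosen initial state. It can be built from $O(1)$ nodes so that one of its \emph{steps} takes a fixed number of clock cycles.

\begin{lem}\label{lem:router}
Let $T\ge1$ and $B\ge\log(2T)$ be integers, and let $\pi$ be a permutation of $T^2B$ sites. There is a circuit, inside a square of side $O(TB)$, that runs in frames of $O(T)$ steps and in each frame carries one bit from every site $s$ to the site $\pi(s)$.
\end{lem}
\begin{IEEEproof}
Divide a square into $TB$ horizontal and $TB$ vertical bands of large constant width. For $0\le i,j<T$ and $0\le c<B$, place site $(i,j,c)$ where horizontal band $iB+c$ meets vertical band $jB+c$. The sites with given $(i,j)$ lie on the diagonal of a square \emph{tile}.

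By K\"onig's edge-colouring theorem, every permutation of a product set $P\times Q$ is a product of three permutations, which change only the second, the first and the second coordinate respectively \cite{Benes,AB}. Applying this twice writes $\pi$ as a product of five permutations, each changing only one of $i,j,c$. A frame applies these in turn.

A factor that changes $c$ is wired directly inside each tile. Each wire follows the horizontal band of its source and then the vertical band of its target.

For a factor that changes $j$, join the $T$ sites of each horizontal band into a cyclic shift register. Every site loads its bit, and the register shifts $T$ times. The bit that a site needs passes it at a step known in advance, and the site copies it then. A factor that changes $i$ uses the vertical bands in the same way.

Each site thus needs a bounded number of pulses at prescribed steps of the frame. Let the frame length be $2^a=\Theta(T)$. Take a chain of $a$ cells, in which the first receives a pulse at every step and each passes on every second pulse it receives. This \emph{timer} emits one pulse per frame, and its initial state can be chosen to give any phase. Since $a=O(B)$, the timers of a site fit in its horizontal band within its tile. Every band has a bounded number of wires running along it at each point, so constant width suffices.
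\end{IEEEproof}

\begin{rem}\label{rem:path}
Widening the bands by a constant factor lets two routers share the same sites. It also leaves room for a \emph{service path}, which follows the diagonal of each tile and reaches the next tile along tile boundaries. We may add a cell at each site, and add wires along this path, as long as a bounded number of wires pass each point. Sites are called \emph{consecutive} if they are so along the path.
\end{rem}

\begin{thm}\label{thm:upper}
Let the channel be below threshold and let $\delta>0$. For almost all $G$ and every integer $1\le T\le\sqrt{n/\log n}$, there is a $\delta$-decoder circuit of type 0 with $\tau=O(T)$ and $A=O(n^2/T^2)$.
\end{thm}
\begin{IEEEproof}
Take $L$ from (BP) with $\eta=\delta R$. In the first $L$ iterations, each message depends only on a computation tree of bounded size labelled by symbols of $\mathcal Y$. Messages therefore take boundedly many values, and one cell can do the exact computation of each Tanner graph node.

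Use the sites of Lemma \ref{lem:router} with $B=\lceil(2rm+2n)/T^2\rceil\ge\log(2T)$. Give each Tanner graph node consecutive sites, one for each of its sockets and one more if it is a variable node, and connect its cell to them along the service path. Put input nodes at $n$ other sites. Let $\pi$ swap the two sockets of each edge. Let it also swap the $i$th input site, in row-by-row order, with the extra site of variable $i$.

A bounded number of frames delivers the received symbols and performs $L$ iterations. Choose a systematic encoder, and attach the output nodes to the variables of its information set. The expected number of wrong outputs is at most $\delta Rn\le\delta k$, and the area is $O(T^2B^2)=O(n^2/T^2)$.
\end{IEEEproof}

To correct every bit, our decoder uses $O(\log n)$ further rounds. A full frame for each would exceed the energy bound. However, the messages of these rounds can be made geometrically sparser, and compressing them makes their total cost that of a bounded number of frames.

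\begin{thm}\label{thm:block}
Let the channel be below threshold, and let all variable degrees be at least three. For almost all $G$ there is a decoder circuit of type 0 with $A=O(n\log n)$, $\tau=O(\sqrt{n/\log n})$, and average block error probability at most $2^{-n^{1/4}}$.
\end{thm}

The proof is in Appendix \ref{app:block}. We can now state the answer to our question.

\begin{cor}\label{cor:final}
Let the channel be below threshold, let $\theta\in\{0,1,2\}$, and suppose $\Delta>\theta$. For every sufficiently small fixed $\delta>0$, almost all $G$ have the following properties.
\begin{enumerate}
\item[(a)] The least energy of a $\delta$-decoder circuit of type $\theta$ is $\Theta(n^{3/2}\sqrt{\log n})$.
\item[(b)] If all variable degrees are at least three, the same is true of circuits of type $\theta$ with block error probability at most $2^{-n^{1/4}}$.
\item[(c)] If $\theta\le1$, then for every $\tau$ between a suitable constant and $2^n$, the least area of a $\delta$-decoder circuit of type $\theta$ using at most $\tau$ cycles is $\Theta(n\log n+n^2/\tau^2)$.
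\end{enumerate}
\end{cor}
\begin{IEEEproof}
The lower bounds are Corollaries \ref{cor:area} and \ref{cor:energy} and Theorem \ref{thm:comm}. A circuit of type 0 has every type, so Theorem \ref{thm:block} gives the upper bound in (b). For (a), use Theorem \ref{thm:upper} with $T=\lfloor\sqrt{n/\log n}\rfloor$. For (c), use it with the largest $T$ that both the theorem and the time limit allow.
\end{IEEEproof}

\subsection{Limitations of the Results}

We have not determined the optimal energy for circuits of type $\theta\ge1$ when $\Delta\le\theta$, which includes very quiet channels. For fully parallel circuits, Theorem \ref{thm:comm} and $A\ge n$ still give $\Omega(n^{3/2})$. Below threshold this leaves a factor $\sqrt{\log n}$ open. The obstacle is that a free assignment of inputs to pins carries $n\log n$ bits, which in this range is at least as much as Theorem \ref{thm:main} shows to be necessary.

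Our degree distribution is fixed, with variable degrees below the check degree. This excludes the heavy-tailed ensembles that approach erasure capacity under belief propagation, and we give no scaling rule in the gap to capacity. In that respect \cite{BK} covers more ensembles, for a narrower class of decoders. Finally, the lower bounds assume that each input is injected once and that all memory counts toward the area, while the constructions use the model's convention that wire delay does not depend on length.

\section{Conclusion}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Circuits & Condition & Energy lower bound & Energy upper bound\\
\hline\hline
Parallel, inputs in order & none & $\Omega(n^{3/2}\sqrt{\log n})$ & $O(n^{3/2}\sqrt{\log n})$\\
\hline
Parallel, any pin assignment & $\Delta>1$ & $\Omega(n^{3/2}\sqrt{\log n})$ & $O(n^{3/2}\sqrt{\log n})$\\
\hline
Parallel, any pin assignment & $\Delta\le1$ & $\Omega(n^{3/2})$ & $O(n^{3/2}\sqrt{\log n})$\\
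\hline
Any input and output schedule & $\Delta>2$ & $\Omega(n^{3/2}\sqrt{\log n})$ & $O(n^{3/2}\sqrt{\log n})$\\
\hline
\end{tabular}
\caption{Almost sure bounds for the ensembles and channels of Section \ref{sec:defs}, at a small constant bit error rate. The upper bounds require the channel to be below threshold.}
\label{tab:summary}
\end{table}

Under the conditions of Corollary \ref{cor:final}, an energy-efficient decoder for a random LDPC code must store $\Omega(n\log n)$ bits about the code and must move $\Omega(n)$ bits between its parts. These two requirements determine its energy up to a constant factor. Table \ref{tab:summary} collects the bounds. It remains open whether a free assignment of pins can save any of this energy on quiet channels.

\appendices

\section{Proofs of Lemmas \ref{lem:sparse} and \ref{lem:dual}}\label{app:graph}

Probabilities in this appendix are computed with repeated edges allowed.

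\begin{IEEEproof}[Proof of Lemma \ref{lem:sparse}]
There are at most $(2en/s)^s$ sets of $s$ vertices, and each contains at most $2^{rs}$ sets of variable sockets. Any $j$ given variable sockets are all matched into the vertex set with probability at most $(s/m)^j$. Thus (a) fails with probability at most
\[
\sum_{1\le s\le\beta n}\left[2^{r+1}e\,\frac nm\left(\frac sm\right)^{\epsilon}\right]^s .
\]
Choose $\beta$ so that the bracket is always at most $\frac12$. Each term tends to zero, and so does the sum, by dominated convergence.

For (b), leave components with at most $1/\epsilon$ vertices alone. By (a), a larger component with $s'$ vertices becomes a tree after at most $\epsilon s'+1\le2\epsilon s'$ deletions. Root this tree, and repeatedly cut off a minimal full subtree with at least $1/\epsilon$ vertices. This takes at most $\epsilon s'$ cuts, and every piece has at most $b=\lceil1+r/\epsilon\rceil$ vertices.
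\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:dual}]
\emph{Small sets of checks.} Apply Lemma \ref{lem:sparse} with $\epsilon=1/(10r)$, and let $\beta_0\in(0,\frac12)$ be at most $\beta/(r+1)$. Suppose $|U|\le\beta_0m$, and let $N(U)$ be its neighbourhood. Then $r|U|\le(1+\epsilon)(|U|+|N(U)|)$. At least $2|N(U)|-r|U|$ variables have exactly one edge to $U$, so
\begin{equation}\label{eq:unique}
|\partial U|\ge\bigl(r(1-2\epsilon)-2\bigr)|U|=(r-2.2)|U|\ge|U|/2 .
\end{equation}

\emph{Sets of intermediate size.} Fix a set $U$ of $xm$ checks and a set $v$ of variables. The variable sockets matched to $U$ form a uniform subset of size $xrm$. Let $\mathcal A$ be the family of subsets of this size that give $\partial U=v$. If it is nonempty, let $x_e$ be the probability that a uniform member contains socket $e$.

At a variable of degree $\lambda\le l$, the indicators of any $\lambda-1$ sockets determine the last. Their joint entropy is therefore at most $(1-1/l)\sum_e h(x_e)$, where the sum is over the sockets of that variable. Subadditivity and concavity give $\log|\mathcal A|\le(1-1/l)\,rm\,h(x)$, and so
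\[
P(\partial U=v)\le(rm+1)\,2^{-(r/l)\,m\,h(x)} .
\]
There are at most $2^{mh(x)}$ sets $U$ of this size. Hence the probability that some $U$ with $\beta_0\le x\le1-\beta_0$ has $|\partial U|\le\alpha_0n$ is at most
\[
(rm+1)^2\,2^{nh(\alpha_0)-(r/l-1)\,m\,h(\beta_0)} .
\]
Since $r>l$, this tends to zero for small $\alpha_0$. We also require $4\alpha_0n\le\beta_0m$.

\emph{Large sets.} Let $\phi$ be the proportion of variables of odd degree. If $\phi=0$, a set of checks and its complement give the same dual codeword. If $\phi>0$, take the constants small enough that $r\beta_0+\alpha_0<\phi$. Then $|U|>(1-\beta_0)m$ forces $|\partial U|>\alpha_0n$. In both cases, every dual codeword of weight at most $\alpha_0n$ equals $\partial U$ for some $U$ with $|U|\le\beta_0m$.

\emph{Part (a).} If such a $U$ has $|\partial U|\le r$, then $|U|\le3$ by (\ref{eq:unique}). Suppose $U$ splits into two nonempty parts with no common neighbour. One part is a single check and contributes weight $r$, and the other contributes positive weight, which is impossible. So $U$ is connected through common neighbours, and there are $O(n)$ such sets.

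\emph{Part (b).} Let $\mathcal U$ consist of all $U$ with $|U|\le\beta_0m$ and $\partial U\subseteq S$. By (\ref{eq:unique}), its members have at most $2|S|$ checks. As $4|S|\le\beta_0m$, the family is closed under symmetric difference. Let $U_S$ be its union. Each check of $U_S$ lies in exactly half of the members of $\mathcal U$, so $|U_S|\le4|S|$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:block}}\label{app:block}

In an \emph{exchange}, every node of the Tanner graph sends one bit to each neighbour. We first give an algorithm whose exchanges become sparse, and then a circuit that performs sparse exchanges quickly.

\begin{lem}\label{lem:flip}
Let all variable degrees be at least three. There are $\eta,\kappa>0$ such that almost all $G$ admit an algorithm, using one cell per node, with the following property. Started from a word within distance $\eta n$ of a codeword, it reaches that codeword in $O(\log n)$ exchanges, and it sends $O(n2^{-\kappa j})$ ones in the $j$th exchange.
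\end{lem}
\begin{IEEEproof}
Apply Lemma \ref{lem:sparse} with $\epsilon=1/(12r(r+1))$. A \emph{cluster} is the set of variables of a connected subgraph with at most $b$ vertices. Its \emph{gain} is the decrease in the number of unsatisfied checks when all its bits are flipped. Two clusters \emph{conflict} if they have a common neighbouring check. Each cluster conflicts with fewer than $\chi$ others, for a constant $\chi$. Colour the clusters with $\chi$ colours so that conflicting clusters differ. A \emph{sweep} takes the colours in turn, and flips every cluster of the current colour that has positive gain.

Initially at most $l\eta n$ checks are unsatisfied, and every flip reduces their number. Hence there are never more than $(1+lb)\eta n$ wrong bits. Choose $\eta$ so that $r(1+lb)\eta\le\beta$. Lemma \ref{lem:sparse} then always applies to the subgraph formed by the wrong variables and their neighbours.

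Suppose a sweep starts with $s$ wrong variables, which have $d\ge3s$ edges in all, and with $\sigma$ unsatisfied checks. Counting the checks that have exactly one wrong neighbour, as in (\ref{eq:unique}), gives
\[
\sigma\ge(1-2\epsilon)d-2s\ge s/2 .
\]
The subgraph has at most $rs$ vertices, so deleting at most $3\epsilon rs$ edges partitions the wrong variables into clusters. Consider the sum of their gains. A check that meets no deleted edge has all its wrong neighbours in one cluster. It contributes $1$ if it is unsatisfied and $0$ otherwise. Any other check contributes at least $-r$. The sum is therefore at least $\sigma-3\epsilon r(r+1)s=\sigma-s/4\ge\sigma/2$.

No gain exceeds $lb$, so at least $\sigma/(2lb)$ clusters have positive gain at the start of the sweep. Each is either flipped or conflicts with a cluster flipped earlier in the sweep. Thus the sweep makes at least $\sigma/(2lb\chi)$ flips, and $\sigma$ falls by a constant factor. After $O(\log n)$ sweeps we have $\sigma=0$, and hence $s=0$.

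It remains to describe the exchanges. In the first, the variables send their bits and each check computes its syndrome bit. The effect of a sweep on any variable or syndrome bit is a fixed function of the syndrome bits within a bounded distance $D$. Each node collects those bits in a bounded number of exchanges, by relaying lists of syndrome bits in a fixed order, and then applies this function. A one is sent only within distance $D$ of an unsatisfied check, so each exchange of the sweep contains $O(\sigma)$ ones.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:block}]
\emph{The algorithm.} Take $\eta$ from Lemma \ref{lem:flip}. By (BP), a bounded number of iterations leaves at most $\eta n/2$ wrong bits on average. Each received symbol affects a bounded number of decisions. By the bounded differences inequality, more than $\eta n$ bits are wrong with probability $e^{-\Omega(n)}$. We then run the algorithm of Lemma \ref{lem:flip} and output an information set.

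\emph{Districts and lanes.} Put $q=\lceil\log n\rceil$, and let $T$ be the least multiple of $q$ that is at least $\sqrt{n/\log n}$. Take the array of Lemma \ref{lem:router}, with $B$ a large constant multiple of $q$. Divide it into $q^2$ square \emph{districts}, each $T/q$ tiles wide and each with its own service path. Give each ordered pair of districts, equal or not, $\lceil n/(Tq^4)\rceil$ \emph{lanes}. The total number of lanes is $\Lambda=\Theta(n/T)=\Theta(\sqrt{n\log n})$.

Assign each Tanner graph node independently to a uniform district. Then assign each directed edge independently to a uniform lane from the district of its tail to that of its head. Each directed edge is uniform over all $\Lambda$ lanes, and vertex-disjoint edges are independent. The directed edges can be split into $4r$ matchings. We apply to each the Chernoff bound $P(Z\ge z)\le2^{-z}$, valid for a binomial variable $Z$ and $z\ge6\,\mathbb EZ$. It follows that any fixed set of $a$ directed edges places at most
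\begin{equation}\label{eq:load}
4r\bigl(6a/\Lambda+n^{1/3}\bigr)
\end{equation}
edges in every lane, except with probability at most $4r\Lambda2^{-n^{1/3}}$.

The set of edges carrying a one in an exchange depends on the received word, but not on the assignment. By a union bound over the exchanges and Markov's inequality, all but a vanishing fraction of assignments have the following property: with probability at least $1-n^22^{-n^{1/3}}$ over the message and the noise, these sets obey (\ref{eq:load}) in every exchange. Also, for all but a vanishing fraction of assignments, each district has $O(n/q^2)$ nodes and each lane has $O(T)$ edges. Fix an assignment with all these properties. Outside an event of probability at most $2^{-n^{1/4}}$, the algorithm succeeds and each lane carries at most
\[
a_j=O\bigl(T2^{-\kappa j}+n^{1/3}\bigr)
\]
ones in exchange $j$.

\emph{Sites and routers.} Give each Tanner graph node its cell and consecutive sites in its district, as in Theorem \ref{thm:upper}, and spread the input sites evenly over the districts. One router on the whole array delivers the inputs and performs belief propagation in $O(T)$ steps.

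Each directed edge also gets a \emph{sending site} in the district of its tail and a \emph{receiving site} in that of its head. The sending sites of a lane are consecutive, and so are its receiving sites. A district needs $O(n/q^2)$ sites in all, and it has that many if $B/q$ is a large enough constant. Each district has its own router, sharing the sites as in Remark \ref{rem:path}. In $O(T/q)$ steps, this router carries bits from sockets to sending sites and from receiving sites to sockets.

\emph{Compression.} Divide the sending sites of a lane into \emph{packets} of $q^2$ consecutive sites, the last possibly shorter, and divide the receiving sites to match. A lane has $O(T/q^2)$ packets. A sending packet replaces its bits by the lengths of its runs of zeros, including empty runs. The lengths are written in binary, separated by commas and followed by a terminator. This string needs a bounded number of symbols per site. A packet is a linear array of cells, so it can simulate a Turing machine with a tape of proportional length. Forming the string, or inverting it, therefore takes $q^{O(1)}$ steps.

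A run of length $z$ uses $O(\sqrt{1+z})$ symbols. In exchange $j$ a lane has at most $a_j+O(T/q^2)$ runs, and the values $1+z$ sum to $O(T)$. By the Cauchy--Schwarz inequality, the strings of the lane have total length
\[
O\bigl(\sqrt{a_jT}+T/q\bigr)=O\bigl(T2^{-\kappa j/2}+T/q\bigr).
\]

\emph{Transmission.} Each lane has a shift register with one stage per packet. It runs along the service path past the sending packets, then over $O(1)$ long wires, and then past the receiving packets. The sending packet nearest the exit writes its string first, and then hands a token to the next packet upstream, which does the same. Each receiving packet keeps the symbols up to the first terminator that it sees, and forwards the rest. The time taken is the total length of the strings plus $O(T/q^2)$.

A long wire can be added to a layout by inserting a bounded number of new rows and columns. There are $O(\Lambda)$ long wires, so the side of the layout remains $O(TB+\Lambda)=O(\sqrt{n\log n})$.

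\emph{Timing.} An exchange consists of local routing, compression, transmission, expansion and local routing again. These stages follow a timetable fixed in advance from the bounds $a_j$. Each district keeps a copy of the timetable in $O(\log n)$ timers of $O(\log n)$ cells each, placed on spare sites and with periods longer than the computation. Their signals spread from tile to tile and along the tile diagonals, reaching every site of the district in $O(T/q)$ steps. Exchange $j$ is therefore allotted $O(T2^{-\kappa j/2}+T/q)$ steps. Summing over the $O(\log n)$ exchanges gives $\tau=O(T)=O(\sqrt{n/\log n})$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Gallager} R.~Gallager, ``Low-density parity-check codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~1, 1962.

\bibitem{BK} C.~Blake and F.~R. Kschischang, ``On the energy complexity of LDPC decoder circuits,'' arXiv:1502.07999, 2015.

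\bibitem{Thompson} C.~D. Thompson, ``Area-time complexity for VLSI,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1979.

\bibitem{BKj} C.~G. Blake and F.~R. Kschischang, ``On the VLSI energy complexity of LDPC decoder circuits,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, 2017.

\bibitem{Ganesan} K.~Ganesan, P.~Grover, J.~Rabaey, and A.~Goldsmith, ``On the total-power capacity of regular-LDPC codes with iterative message-passing decoders,'' arXiv:1504.01019, 2015.

\bibitem{GGS} P.~Grover, A.~Goldsmith, and A.~Sahai, ``Fundamental limits on the power consumption of encoding and decoding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{BKvlsi} C.~Blake and F.~R. Kschischang, ``Energy consumption of VLSI decoders,'' arXiv:1412.4130, 2014.

\bibitem{BKtrade} C.~G. Blake and F.~R. Kschischang, ``Energy, latency, and reliability tradeoffs in coding circuits,'' arXiv:1602.04026, 2016.

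\bibitem{Blake} C.~Blake, ``Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture,'' arXiv:2611.07336, 2026.

\bibitem{Shannon} C.~E. Shannon, ``The synthesis of two-terminal switching circuits,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.

\bibitem{Savage} J.~E. Savage, ``Complexity of decoders: I. Classes of decoding rules,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.

\bibitem{CT} M.~Cluzeau and J.-P. Tillich, ``On the code reverse engineering problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.

\bibitem{Benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{AB} F.~Annexstein and M.~Baumslag, ``A unified approach to off-line permutation routing on parallel networks,'' in \emph{Proc. ACM Symp. Parallel Algorithms and Architectures}, 1990.

\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

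\bibitem{LMSS} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman, ``Improved low-density parity-check codes using irregular graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{LTZ} A.~Leverrier, J.-P. Tillich, and G.~Z\'emor, ``Quantum expander codes,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2015.

\bibitem{FGL} O.~Fawzi, A.~Grospellier, and A.~Leverrier, ``Constant overhead quantum fault-tolerance with quantum expander codes,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2018.

\bibitem{Janson} S.~Janson, ``The probability that a random multigraph is simple. II,'' \emph{J. Appl. Probab.}, vol.~51A, 2014.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.

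\bibitem{CS} N.~Chayat and S.~Shamai, ``Extension of an entropy property for binary input memoryless symmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~5, 1989.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol.~9, no.~3, 1980.

\end{thebibliography}
\end{document}
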